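# Sharp regret bounds for learning-rate and switch portfolios with many stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregating algorithm with the uniform prior joins the 1/N rule, Cover's universal portfolio and the follow-the-leader portfolio through one learning rate $\eta$. We study this family for $p$ stocks over $n$ periods with arbitrary non-negative returns. For fixed $0<\eta\le1$, its regret is known to be $O(p\log n)$. We show that for every fixed $\eta>1$, large $n$ and $(\log n)^2\le p\le\sqrt n$, the worst-case regret is $n^{1-\Theta(1/\log p)}$, up to factors depending on $\eta$. The upper bound rests on a new tail inequality for the best constant rebalanced portfolio, valid in every market. We also consider all strategies that switch, fractionally or at random, between the leader and the 1/N rule. When $p/\log n\to\infty$ and $p=n^{o(1)}$, their minimax regret is $n^{2/3+o(1)}$, and a constant mixing weight attains it.

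*Keywords*: Aggregating algorithm; Follow the leader; Learning rate; Portfolio selection; Regret; Universal portfolio

*JEL Classification*: C11, C44, G11

## 1. Introduction

A basic question in sequential portfolio selection is how strongly to react to past returns. The 1/N rule ignores them and is hard to beat in practice (DeMiguel *et al*. 2009). The successive constant rebalanced portfolio (SCRP) of Gaivoronski and Stella (2000) always holds the leader, that is, the best constant rebalanced portfolio (BCRP) so far. Cover's universal portfolio (CUP) lies between the two (Cover 1991). Its regret, the shortfall in log-wealth relative to the final BCRP, is $O(p\log n)$ in every market.

The aggregating algorithm (AA) of Vovk (1990) contains these three rules at the learning rates $\eta=0$, $\infty$ and $1$. Vovk and Watkins (1998) treated $0<\eta\le1$; see also Jézéquel *et al*. (2022, proposition 2.1). Li *et al*. (2017) took up the range $\eta>1$. They proved a regret bound of order $\sqrt{n\log n}$ for returns that are bounded away from zero and infinity and satisfy an eigenvalue condition. They also proposed the binary switch portfolio (BSP), which moves between the SCRP and the 1/N rule. The appeal of the CUP, however, is that it needs no condition on the returns. This raises the question of what faster learning, or switching, can guarantee on the same terms.

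The closest results without bounded returns concern the leader regularized by a logarithmic barrier (Agarwal and Hazan 2005). Van Erven *et al*. (2020) conjectured that its regret is $O(p\log n)$. Zimmert *et al*. (2022) disproved this with a lower bound of order $2^p\log n\log\log n$ for long horizons, which yields a power of $n$ below $1/2$ when $p$ grows. The assumption-free upper bound that they record, $O(p\log^pn)$, is uninformative once $p\ge\log n$. Other efficient algorithms do attain $O(p\log n)$ (Jézéquel *et al*. 2022, Jouanne *et al*. 2026), but they lie outside the families considered here.

In this paper, we determine the order of the gap between the AA's worst-case regret exponent and 1. For every fixed $\eta>1$, large $n$ and $(\log n)^2\le p\le\sqrt n$, the regret is $n^{1-\Theta(1/\log p)}$ up to constant factors. An arbitrarily small increase of Cover's learning rate thus turns logarithmic regret into nearly linear regret. The upper bound holds for all $p$ and extends, with a logarithmic factor, to varying learning rates and to the barrier rule. It shows that a horizon polynomial in $p$ suffices for any fixed regret per period. The lower bound shows that, for the AA, the degree of this polynomial must grow with the accuracy.

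We then turn to switching. Taken alone, the SCRP can be ruined and the 1/N rule can have linear regret. Mixtures of the two have minimax regret $n^{2/3+o(1)}$ when $\log n\ll p=n^{o(1)}$. In this range, combining the two extreme learning rates gives a better guarantee than every fixed rate above one, but no switching rule matches the CUP.

Section 2 presents the tail inequality and the bounds for the AA. Section 3 treats switching, and section 4 concludes. Appendix 1 constructs the market behind the lower bounds, and Appendix 2 contains the proofs.

## 2. The AA with unrestricted returns

### 2.1. Portfolios and regret

A *market* is any sequence of non-zero vectors $x_1,\dots,x_n\in[0,\infty)^p$ of gross returns, where $p\ge2$. There are no transaction costs. Let $B$ be the simplex of portfolios, $\pi_0$ the uniform distribution on $B$, and $b^{(0)}=(1/p,\dots,1/p)^T$ the 1/N portfolio. Write

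$$W_t(b)=\prod_{s\le t}x_s^Tb,\qquad b_t^*\in\arg\max_{b\in B}W_t(b),\qquad \hat W_t=W_t(b_t^*).$$

We call $b_t^*$ the leader. Ties are broken by any fixed rule, and $b_0^*=b^{(0)}$. The regret of a strategy $b_1,\dots,b_n$ is

$$R_n=\log\hat W_n-\sum_{t=1}^n\log x_t^Tb_t .$$

Let $\mu_t^\eta$ be the distribution proportional to $W_t(b)^\eta\pi_0(\mathrm db)$. In period $t$, the AA holds the mean $b_t^{(\eta)}$ of $\mu_{t-1}^\eta$, and the SCRP holds $b_{t-1}^*$. Denote the regret of the AA by $R_n^{(\eta)}$. For $\eta\ne1$, let $X_t=x_t^Tb$ with $b\sim\mu_{t-1}^\eta$, and define

$$v_t^{(\eta)}=\frac1{\eta-1}\log\mathrm E\Big(\frac{X_t}{\mathrm EX_t}\Big)^\eta,\qquad V_n^{(\eta)}=\sum_{t=1}^nv_t^{(\eta)}.$$

By Jensen's inequality, $v_t^{(\eta)}\ge0$. The next lemma is standard. It combines the mixability-gap decomposition (de Rooij *et al*. 2014) with the volume argument of Blum and Kalai (1999).

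**Lemma 2.1** *For $0<\eta<\infty$,*

$$R_n^{(\eta)}=\Lambda_n^{(\eta)}+\Big(1-\frac1\eta\Big)V_n^{(\eta)},\qquad 0\le\Lambda_n^{(\eta)}\le\frac{1+(p-1)\log(1+\eta n)}\eta, \tag{1}$$

*where the term containing $V_n^{(\eta)}$ is absent if $\eta=1$.*

For $\eta\le1$, one obtains a regret bound by dropping the second term. For $\eta>1$, the size of $V_n^{(\eta)}$ must be found. In the statements below, $c$ and $C$ are positive absolute constants whose values may change between occurrences. Subscripts indicate dependence on a parameter.

### 2.2. A tail bound for the leader

Bounded returns ensure that every portfolio earns a fixed fraction of the best stock's return in each period. The following theorem is a substitute for that assumption.

**Theorem 2.2** *In every market, for every choice of leaders and every $\varepsilon\in(0,1]$,*

$$\#\Big\{t\le n:\ x_t^Tb_t^*\le\varepsilon\max_jx_{t,j}\Big\}\le 8n\,\varepsilon^{c/\log p}.$$

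*Remark 1* The proof bounds a logarithmic oscillation of the leader's returns on every time interval, and then iterates over nested intervals. In this respect it resembles the inequality of John and Nirenberg (1961).

Theorem 2.2 gives a regret bound for any rule that approximately follows the leader.

**Proposition 2.3** *Suppose that $\log W_{t-1}(b_t)\ge\log\hat W_{t-1}-2p$ and $\min_jb_{t,j}\ge\omega>0$ for all $t\le n$. Then*

$$R_n\le C\log(1/\omega)\,n^{1-c/\log p}.$$

*The hypotheses hold in every market in each of the following cases.*

(a) *$b_t=b_t^{(\eta_t)}$ for arbitrary $\eta_t\in[1/2,\bar\eta]$, with $\omega=1/(\bar\eta n+p)$.*

(b) *$b_t$ maximizes $\log W_{t-1}(b)+\sum_j\log b_j$, with $\omega=1/(n+p)$.*

### 2.3. Matching bounds for the AA

We now state the main result.

**Theorem 2.4**

(a) *In every market and for every $\eta\in[1/2,\infty)\setminus\{1\}$,*

$$V_n^{(\eta)}\le C\log(1+\eta)\,n^{1-c/\log p}.$$

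(b) *If $n\ge C$ and $p\ge C\log n$, there is a market in which, simultaneously for all $\eta\in[1/2,\infty)\setminus\{1\}$,*

$$V_n^{(\eta)}\ge c\,n^{1-C/\log(p/\log n)}.$$

Let $n_\eta(p,\varepsilon)$ be the largest $n$ for which some market has $R_n^{(\eta)}>\varepsilon n$.

**Corollary 2.5** *Fix $\eta\in(1,\infty)$.*

(a) *If $n\ge C$ and $(\log n)^2\le p\le\sqrt n$, then*

$$c_\eta\,n^{1-C/\log p}\le\sup_{x_1,\dots,x_n}R_n^{(\eta)}\le C_\eta\,n^{1-c/\log p}.$$

(b) *If $0<\varepsilon\le c_\eta$ and $p\ge\log^4(1/\varepsilon)$, then*

$$p^{\,c\log(1/\varepsilon)}\le n_\eta(p,\varepsilon)\le p^{\,C\log(1/\varepsilon)}.$$

*Remark 2* For fixed $0<\eta\le1$, equation (1) guarantees regret at most $\varepsilon n$ after $O((p/\varepsilon)\log(p/\varepsilon))$ periods. The required horizon therefore jumps from polynomial to quasi-polynomial as $\eta$ crosses 1. Theorem 2.4(b) also shows that, for fixed $\eta>1$ and $\delta>0$, regret $n^{1-\delta}$ occurs with $O(\log n)$ stocks. Regret proportional to $n$ occurs with $\lceil n^\delta\rceil$ stocks.

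*Remark 3* In the range of corollary 2.5(a), the market of theorem 2.4(b) has $R_n^{(1/2)}\le-n^{1-o(1)}$. The 1/N rule, the CUP and the SCRP never end above the BCRP. In this market, the rate $\eta=1/2$ thus beats all four by a wealth factor of at least $\exp(n^{1-o(1)})$.

*Remark 4* The loss at $\eta>1$ also occurs against the 1/N rule. Append to the market its $p-1$ cyclic relabellings. By symmetry and concavity, $b^{(0)}$ is a BCRP for the resulting $np$ periods, while $V^{(\eta)}$ can only increase.

## 3. Switching between the SCRP and the 1/N rule

### 3.1. Switch portfolios

**Definition 3.1** A *switch portfolio* is a strategy of the form

$$b_t=(1-\gamma_t)\,b_{t-1}^*+\gamma_t\,b^{(0)},$$

where $\gamma_t\in[0,1]$ may depend on $n$, $p$, the past returns and independent randomization.

The BSP of Li *et al*. (2017), with any classifier based on past returns, is a switch portfolio with $\gamma_t\in\{0,1\}$. Fractional combinations with the 1/N rule appear in Helmbold *et al*. (1998) and Tu and Zhou (2011).

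A deterministic binary rule cannot have sublinear worst-case regret. Let only stock 1 have a positive return. If the rule selects the SCRP in some period $t\ge2$, it is ruined by letting only stock 2 pay in that period. If it never does, it loses $\log p$ per period.

### 3.2. The minimax regret of switching

**Theorem 3.2**

(a) *Let $n\ge2$ and suppose $\gamma=p(\log n/n)^{1/3}\le1/2$. In every market, the switch portfolio with $\gamma_t\equiv\gamma$ satisfies*

$$R_n\le C\,p\,n^{2/3}(\log n)^{1/3}.$$

(b) *Let $\varepsilon>0$, $n\ge C_\varepsilon$ and $p\ge C_\varepsilon\log n$. For every switch portfolio, there is a non-random market in which $\mathrm ER_n\ge n^{2/3-\varepsilon}$.*

*Remark 5* Suppose that $p/\log n\to\infty$ and $p=n^{o(1)}$. The worst-case regrets compare as follows.

| Strategy | Worst-case regret |
|---|---|
| AA with fixed $0<\eta\le1$ | at most $n^{o(1)}$ |
| Best switch portfolio | $n^{2/3+o(1)}$ |
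| AA with fixed $1<\eta<\infty$ | $n^{1-o(1)}$ |

The 1/N component helps because it always earns at least $1/p$ of the best stock's return. This protects the investor in the periods counted by theorem 2.2.

## 4. Concluding remarks

With many stocks and unrestricted returns, Cover's learning rate is a sharp threshold for the AA with the uniform prior. Above it, the regret per period still vanishes, but only at the rate $n^{-\Theta(1/\log p)}$ in the range of corollary 2.5(a). Fractional switching recovers part of this loss.

These are worst-case results. The lower bounds use extreme returns and large constants. They do not conflict with the bounded-return theory or the empirical findings of Li *et al*. (2017). The best constant in the exponent of theorem 2.4 remains open, as does the effect of transaction costs.

## References

Agarwal, A. and Hazan, E., Efficient algorithms for online game playing and universal portfolio management. Technical report, 2005.

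Awerbuch, B. and Kleinberg, R., Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008, **74**, 97–114.

Blum, A. and Kalai, A., Universal portfolios with and without transaction costs. *Mach. Learn.*, 1999, **35**, 193–205.

Borell, C., Complements of Lyapunov's inequality. *Math. Ann.*, 1973, **205**, 323–331.

Cover, T.M., Universal portfolios. *Math. Finance*, 1991, **1**, 1–29.

DeMiguel, V., Garlappi, L. and Uppal, R., Optimal versus naive diversification: How inefficient is the 1/N portfolio strategy? *Rev. Financ. Stud.*, 2009, **22**, 1915–1953.

de Rooij, S., van Erven, T., Grünwald, P.D. and Koolen, W.M., Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.*, 2014, **15**, 1281–1316.

Gaivoronski, A.A. and Stella, F., Stochastic nonstationary optimization for finding universal portfolios. *Ann. Oper. Res.*, 2000, **100**, 165–188.

Hazan, E., Agarwal, A. and Kale, S., Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007, **69**, 169–192.

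Helmbold, D.P., Schapire, R.E., Singer, Y. and Warmuth, M.K., On-line portfolio selection using multiplicative updates. *Math. Finance*, 1998, **8**, 325–347.

Jézéquel, R., Ostrovskii, D.M. and Gaillard, P., Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

John, F. and Nirenberg, L., On functions of bounded mean oscillation. *Commun. Pure Appl. Math.*, 1961, **14**, 415–426.

Jouanne, V., Santoni, M.L. and Scullin, M.L., Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

Kalai, A. and Vempala, S., Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005, **71**, 291–307.

Kalai, A. and Vempala, S., Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006, **31**, 253–266.

Karlin, S., Proschan, F. and Barlow, R.E., Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 1961, **11**, 1023–1033.

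Li, T., Chen, K., Feng, Y. and Ying, Z., Binary switch portfolio. *Quant. Finance*, 2017, **17**, 763–780.

Tu, J. and Zhou, G., Markowitz meets Talmud: A combination of sophisticated and naive diversification strategies. *J. Financ. Econ.*, 2011, **99**, 204–215.

van Erven, T., van der Hoeven, D., Kotłowski, W. and Koolen, W.M., Open problem: Fast and optimal online portfolio selection. Proceedings of the Conference on Learning Theory, 3864–3869, 2020.

Vovk, V.G., Aggregating strategies. Proceedings of the Third Workshop on Computational Learning Theory, 371–383, 1990.

Vovk, V. and Watkins, C., Universal portfolio selection. Proceedings of the Eleventh Annual Conference on Computational Learning Theory, 12–23, 1998.

Zimmert, J., Agarwal, N. and Kale, S., Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. Proceedings of the Conference on Learning Theory, 2022. arXiv:2202.02765.

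## Appendix 1. The market for the lower bounds

The market repeatedly tests how the investor divides wealth within pairs of stocks. Each test also carries large returns, called *gates*, on stocks that the investor hardly holds at the time. The investor is later steered into those stocks. The old tests then carry little information about the pairs, which must be learned again. Steering a learner to points where past data supply little curvature also underlies the lower bound of Zimmert *et al*. (2022). The recursion below pays only a constant factor in length for each $D$-fold repetition.

**Parameters.** Fix $\alpha\in(1/2,1)$ and integers $D\ge2$ and $L\ge1$. In the analysis of this market, constants depend only on $\alpha$. The integer $m\ge768$ is chosen large in terms of these constants. Set

$$q=mLD^3,\qquad d=3q,\qquad\Gamma_k=D^{\alpha k},\qquad n_0=2q,\qquad n_k=(5m+2)D\,n_{k-1}.$$

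We use $d\le p$ stocks, and all others have zero returns. The $d$ stocks form *groups*: $q$ pairs and, for each level $k=1,\dots,L$, a collection of $mD^2$ *pools* of $D$ stocks each. Attach a variable $y_j\ge0$ to each stock. The *mass* $M_g$ of a group $g$ is the sum of its variables. We describe each period by a linear form in $y$.

**Blocks.** A *0-block* goes through the pairs $(y_+,y_-)$ in turn. For each, it lists the *test form* $2y_++y_-$ followed by $y_++2y_-$.

For $k\ge1$, a *$k$-block* uses one level-$k$ pool, with variables $y_1,\dots,y_D$ and mass $M$. It is listed as follows.

*Step 1* For each $i=1,\dots,D$, list $mn_{k-1}$ copies of $\Gamma_k(M+\sum_{j<i}y_j)$.

*Step 2* For $i=1,\dots,D$ in turn, list

- (a) $3mn_{k-1}$ copies of $\Gamma_k(M+\sum_{j\ge i}y_j)$;
- (b) a $(k-1)$-block, with the level-$k$ gate $\Gamma_{k-1}\sum_j|j-i|^\alpha y_j$ added to each of its forms;
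- (c) $n_{k-1}$ copies of $\Gamma_k\sum_j\big(D/\max\{|j-i|,1\}\big)^\alpha y_j$.

*Step 3* List $mDn_{k-1}$ copies of the form in $y_1,\dots,y_D$ that brings the total coefficient of each $y_j$ over the block to $10mDn_{k-1}\Gamma_k$.

Since $\alpha<1$, Steps 1 and 2 give each $y_j$ a total coefficient of at most $(8m+C)Dn_{k-1}\Gamma_k\le9mDn_{k-1}\Gamma_k$. The coefficients in Step 3 therefore lie in $[\Gamma_k,10\Gamma_k]$. Outside Step 2(b), all coefficients of $y_1,\dots,y_D$ lie in $[\Gamma_k,10D\Gamma_k]$. A $k$-block has $n_k$ forms.

**The market.** Take one $L$-block, in which successive $k$-blocks use the level-$k$ pools in cyclic order. Let $c_g$ be the number of its forms that involve group $g$, and put $N_g=c_g+8d+D^L$. The market consists of an *opening* followed by the $L$-block. The opening contains $N_g$ copies of the form $M_g$ for each $g$, and starts with one copy of each.

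The form $\sum_jz_jy_j$ stands for the return vector with entries $z_j/N_g$ for $j\in g$. Since $\sum_gc_g=\sum_{k=0}^LD^{L-k}n_k\le2n_L$ and there are at most $2q$ groups, the length $T$ of the market satisfies

$$T\le4n_L+8d^2. \tag{A1}$$

## Appendix 2. Proofs

We use five standard facts.

**(F1)** Let $G\ge0$ be convex on an $r$-dimensional convex set, and suppose it attains the value 0. Under the probability density proportional to $e^{-\eta G}$, we have $\mathrm EG\le r/\eta$ (cf. Kalai and Vempala 2006). Indeed, contracting the set towards a minimizer by a factor $\lambda<1$ gives $\int e^{-\eta G}\ge\lambda^r\int e^{-\lambda\eta G}$. Apply Jensen's inequality and let $\lambda\to1$.

**(F2)** A finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. A basis of maximal volume has this property (Awerbuch and Kleinberg 2008).

**(F3)** Let $u_1,\dots,u_\nu\in[-1,1]^r$ with $r\le p$, and let $\mathbf A_i=\tau\mathbf I+\sum_{j\le i}u_ju_j^T$ with $\tau>0$. Then (Hazan *et al*. 2007)

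$$\sum_iu_i^T\mathbf A_i^{-1}u_i\le\log\det(\mathbf A_\nu/\tau)\le p\log(1+\nu/\tau).$$

**(F4)** If $X\ge0$ has a log-concave density, then $\lambda\mapsto\mathrm EX^\lambda/\Gamma(\lambda+1)$ is log-concave on $[0,\infty)$ (Karlin *et al*. 1961, Borell 1973). In particular, $\mathrm EX^{\eta+1}\le(1+\eta)\,\mathrm EX^\eta\,\mathrm EX$.

**(F5)** Let $\theta\in[0,\infty)^p$ have density proportional to $W_t(\theta)^\eta e^{-\eta|\theta|}$, where $|\theta|=\sum_j\theta_j$. By homogeneity, $\theta/|\theta|$ has law $\mu_t^\eta$ and is independent of $|\theta|$, and $\mathrm E|\theta|=t+p/\eta$.

*Proof of Lemma 2.1* We have $\prod_t\mathrm EX_t^\eta=\int W_n^\eta\,\mathrm d\pi_0$. This gives the identity in (1) with

$$\Lambda_n^{(\eta)}=-\eta^{-1}\log\int(W_n/\hat W_n)^\eta\,\mathrm d\pi_0\ge0.$$

The set $(1-\lambda)b_n^*+\lambda B$ has prior mass $\lambda^{p-1}$, and $W_n\ge(1-\lambda)^n\hat W_n$ on it. Take $\lambda=1/(1+\eta n)$. □

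### Upper bounds

Rescaling a return vector changes none of the quantities to be bounded. In this part, assume $\max_jx_{s,j}=1$ and write $a_s(t)=x_s^Tb_t^*$. This is positive for $s\le t$. First-order optimality gives

$$\sum_{s\le t}\Big(\frac{x_s^Tb}{a_s(t)}-1\Big)\le0\qquad(b\in B). \tag{B1}$$

For $t\le t'$, add (B1) at time $t$ with $b=b_{t'}^*$ to (B1) at time $t'$ with $b=b_t^*$. The result is

$$\sum_{s\le t}\frac{(a_s(t)-a_s(t'))^2}{a_s(t)a_s(t')}\le\sum_{t<s\le t'}\Big(1-\frac{a_s(t)}{a_s(t')}\Big). \tag{B2}$$

We also use the be-the-leader inequality (Kalai and Vempala 2005),

$$\hat W_s=a_s(s)W_{s-1}(b_s^*)\le a_s(s)\hat W_{s-1}. \tag{B3}$$

Let $J=\{t_0+1,\dots,t_1\}$ be an interval. For $s\in J$, let $\overline a_s(J)$ and $\underline a_s(J)$ be the maximum and minimum of $a_s(t)$ over $t_0\le t\le t_1$. Define

$$o_s(J)=1-\underline a_s(J)/\overline a_s(J),\qquad\beta(J)=\sum_{s\in J}o_s(J).$$

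If $s\in I\subset J$, then $o_s(I)\le o_s(J)$. If $t_0\le t\le t'\le t_1$, the right side of (B2) is at most $\beta(J)$.

**Lemma B.1** *For every interval $J$,*

$$\sum_{s\in J}\log\frac{\overline a_s(J)}{a_s(s)}\le(3+\log p)\,\beta(J).$$

*Proof* Fix $t\in[t_0,t_1]$ and write $r_s=r_s(t)=a_s(t)/a_s(t_1)$. For $s\in J$,

$$|r_s-1|\le\begin{cases}(r_s-1)^2/r_s+o_s(J),&s\le t,\\ r_s-1+2o_s(J),&s>t.\end{cases}$$

Summing and using (B2) with $t'=t_1$ gives $\sum_{s\in J}|r_s(t)-1|\le2\beta(J)$.

Apply (F2) to the vectors $b_t^*-b_{t_1}^*$, $t_0\le t\le t_1$. It yields at most $p$ times $\tau_i$ such that $|r_s(t)-1|\le\sum_i|r_s(\tau_i)-1|$ for all $s$ and $t$. Hence $\rho_s=\overline a_s(J)/a_s(t_1)$ satisfies $\sum_{s\in J}(\rho_s-1)\le2p\beta(J)$. For $\rho\ge1$,

$$\log\rho\le(1-1/\rho)(1+\log\rho)\le(1-1/\rho)\log p+(\rho-1)/p.$$

As $1-1/\rho_s\le o_s(J)$, we get $\sum_{s\in J}\log\rho_s\le(2+\log p)\beta(J)$.

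Finally, by (B3) and then (B1) at time $t_1$,

$$\sum_{s\in J}\log\frac{a_s(t_1)}{a_s(s)}\le\sum_{s\le t_0}\log r_s(t_0)\le\sum_{s\le t_0}(r_s(t_0)-1)\le\sum_{s\in J}(1-r_s(t_0))\le\beta(J).$$

Adding the last two bounds proves the lemma. □

**Lemma B.2** *Let $\beta_0,\delta>0$, and let $J$ be partitioned into intervals $I$ with $\beta(I)\le\beta_0$. At most $9p^3\delta^{-4}\beta_0$ periods $s\in J$ satisfy*

$$\overline a_s(I)-\underline a_s(I)\ge\delta\,\overline a_s(J),$$

*where $I$ is the interval containing $s$.*

*Proof* Let $\nu\ge1$ be the number of such periods. Apply (F2) to all differences $b_t^*-b_{t'}^*$ with $t,t'\in[t_0,t_1]$, obtaining a basis $z_1,\dots,z_r$. Put $u_s=(x_s^Tz_i/\overline a_s(J))_{i\le r}\in[-1,1]^r$.

For a counted period $s\in I$, take two leaders attaining $\overline a_s(I)$ and $\underline a_s(I)$. Let $w\in[-1,1]^r$ be the coordinate vector of their difference, so that $|u_s^Tw|\ge\delta$. By (B2), the sum of $(u_{s'}^Tw)^2$ over the periods $s'\in J$ preceding $I$ is at most $\beta(I)$. The sum over $s'\in I$ is at most $\sum_{s'\in I}o_{s'}(I)^2\le\beta(I)$.

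Let $\mathbf A_s=(\beta_0/p)\mathbf I+\sum u_{s'}u_{s'}^T$, summed over the counted $s'\le s$. Then $w^T\mathbf A_sw\le3\beta_0$, and the Cauchy–Schwarz inequality gives $u_s^T\mathbf A_s^{-1}u_s\ge\delta^2/(3\beta_0)$. By (F3),

$$\frac{\nu\delta^2}{3\beta_0}\le p\log\Big(1+\frac{p\nu}{\beta_0}\Big)\le p\sqrt{\frac{p\nu}{\beta_0}},$$

which is the claim. □

*Proof of Theorem 2.2* The proof has three parts.

(I) We may assume that $n$ is as large as we wish in terms of $p$ and $\varepsilon$. To see this, repeat each $x_s$ a total of $M$ times, and take $b_s^*$ as the leader after the last copy. A leader $b$ after an earlier copy maximizes $\log W_{s-1}(b)+\lambda\log x_s^Tb$ for some $\lambda\in(0,1)$. Adding the optimality inequalities for $b$ and $b_s^*$ gives $x_s^Tb\le x_s^Tb_s^*$. Repetition therefore does not decrease the proportion of periods counted in the theorem.

(II) Set $K=(e^3p)^{16}$ and $Q=\lceil2^{17}p^3K^4\rceil$. We build nested partitions, starting with the single interval $\{1,\dots,n\}$ at level 0. To split an interval $J$, scan it from the left and close a subinterval as soon as its sum of $o_s(J)$ exceeds $\beta(J)/Q$. This gives at most $Q$ subintervals $I$, each with $\beta(I)\le\beta(J)/Q+1$. A descendant $I$ lying $h$ levels below $J$ thus has $\beta(I)\le\beta(J)Q^{-h}+2$.

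Let $I_\ell(s)$ be the level-$\ell$ interval containing $s$, and let $S_\ell=\sum_so_s(I_\ell(s))$. We show by induction that

$$S_\ell\le2^{-\ell}n \tag{B4}$$

whenever $n$ is large enough in terms of $p$ and $\ell$. The case $\ell=0$ is clear.

Call $s$ *deep* at level $j$ if $\overline a_s(I_j(s))>Ka_s(s)$. By lemma B.1, at most $S_j/16$ periods are deep at level $j$. Those deep at level $\ell-1$ contribute at most $S_{\ell-1}/16$ to $S_\ell$.

For any other $s$, let $\ell-h$ be the first level at which it is not deep, where $1\le h\le\ell$. Since $\overline a_s(I_\ell(s))\ge a_s(s)$, either $o_s(I_\ell(s))\le4^{-h}$ or

$$\overline a_s(I_\ell(s))-\underline a_s(I_\ell(s))\ge4^{-h}K^{-1}\,\overline a_s(I_{\ell-h}(s)).$$

Lemma B.2 bounds the number of periods of the second kind in each interval of level $\ell-h$. To count the first kind, note that $s$ is deep at level $\ell-h-1$ unless $h=\ell$. Therefore

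$$S_\ell\le4^{-\ell}n+\frac1{16}\sum_{h=0}^{\ell-1}4^{-h}S_{\ell-h-1}+9p^3K^4\sum_{h=1}^\ell256^h\big(Q^{-h}S_{\ell-h}+2Q^{\ell-h}\big).$$

By the induction hypothesis and the choice of $Q$, the right side is at most $(\frac12+\frac14+\frac18)2^{-\ell}n$ plus a term depending only on $p$ and $\ell$. This proves (B4).

(III) At most $2S_\ell$ periods have $o_s(I_\ell(s))>1/2$. Any other period with $a_s(s)\le\varepsilon$ has $a_s(t_1)\le2\varepsilon$, where $t_1$ is the right end of $I_\ell(s)$. Taking $b=b^{(0)}$ in (B1) gives $\sum_{s\le t_1}1/a_s(t_1)\le pn$. Each of the at most $Q^\ell$ intervals therefore contains at most $2\varepsilon pn$ such periods. The total count is at most $2n(2^{-\ell}+\varepsilon pQ^\ell)$.

Take $\ell=\lfloor\log(1/\varepsilon)/\log(2pQ)\rfloor$. The count is then at most $4n2^{-\ell}$, trivially so if $\ell=0$. Since $\log(2pQ)\le C\log p$, the theorem follows. □

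Call $b$ a *near-leader at time $t$* if $\log W_t(b)\ge\log\hat W_t-2p$. By (F1) and concavity, $b_{t+1}^{(\eta)}$ is a near-leader at time $t$ whenever $\eta\ge1/2$.

**Lemma B.3** *Let $b_t$ and $b_t'$ be near-leaders at times $t-1$ and $t$, respectively, and let $\kappa\ge\log(3/2)$. If $g_t\le\min\{\kappa,\log(x_t^Tb_t'/x_t^Tb_t)\}$ for all $t\le n$, then $\sum_tg_t\le C\kappa\,n^{1-c/\log p}$.*

*Proof* Let $\mathbf A_t=\mathbf I+\sum_{s\le t}x_sx_s^T$ and $\lambda_t=x_t^T\mathbf A_t^{-1}x_t$. On $(0,1]$, the second derivative of the logarithm is at most $-1$. With (B1), this shows that a near-leader $b$ at time $\tau$ satisfies $\sum_{s\le\tau}(x_s^T(b-b_\tau^*))^2\le4p$. For $\tau\in\{t-1,t\}$, it follows that $\|b-b_\tau^*\|_{\mathbf A_t}^2\le4p+3$.

Also, (B2) gives $\|b_{t-1}^*-b_t^*\|_{\mathbf A_t}^2\le4$. Hence both $x_t^Tb_t$ and $x_t^Tb_t'$ are within $e_t=4\sqrt{p\lambda_t}$ of $a_t(t)$.

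Suppose $a_t(t)>\varepsilon$. If $e_t\le\varepsilon/2$, then $g_t\le4e_t/\varepsilon$. Otherwise $g_t\le\kappa\le2\kappa e_t/\varepsilon$. Theorem 2.2, (F3) and the Cauchy–Schwarz inequality now give

$$\sum_tg_t\le C\kappa\Big(n\varepsilon^{c/\log p}+\varepsilon^{-1}p\sqrt{n\log(1+n)}\Big).$$

If $p\le n^{1/8}$, take $\varepsilon=n^{-1/8}$. The second term is then $O(n^{7/8})$, and the claim follows after decreasing $c$. If $p>n^{1/8}$, then $n^{-c/\log p}\ge e^{-8c}$, and the trivial bound $\kappa n$ suffices. □

*Proof of Proposition 2.3* By (B3), $R_n\le\sum_t\log(a_t(t)/x_t^Tb_t)$, and each term is at most $\log(1/\omega)$. Apply lemma B.3 with $b_t'=b_t^*$.

In case (a), only the bound on the weights remains to be checked. In (F5), the conditional density of $\theta_j$ given the other coordinates is $e^{-\eta\theta_j}$ times a non-decreasing function. Thus $\mathrm E\theta_j\ge1/\eta$, and $b_{t+1,j}^{(\eta)}=\mathrm E\theta_j/\mathrm E|\theta|\ge1/(\eta t+p)$.

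In case (b), optimality gives $\partial_j\log W_{t-1}(b_t)+1/b_{t,j}=t-1+p$ for all $j$. Hence $b_{t,j}\ge1/(n+p)$, and concavity gives $\log\hat W_{t-1}-\log W_{t-1}(b_t)\le p$. □

*Proof of Theorem 2.4(a)* The function $\psi(\lambda)=\log\mathrm EX_t^\lambda$ is convex, so

$$v_t^{(\eta)}=\frac{\psi(\eta)-\psi(1)}{\eta-1}-\psi(1)\le\psi(\eta+1)-\psi(\eta)-\psi(1)=\log\frac{x_t^Tb_{t+1}^{(\eta)}}{x_t^Tb_t^{(\eta)}}.$$

As a linear image of a log-concave distribution, $X_t$ is constant or has a log-concave density. By (F4), the right side is at most $\log(1+\eta)$. Apply lemma B.3. □

*Proof of Theorem 3.2(a)* Put $\varepsilon=\gamma/p$, $a=a_t(t)$ and $\Delta=a-a_t(t-1)$. By (B2), $\Delta\ge0$. We have $x_t^Tb_t\ge(1-\gamma)\max\{a-\Delta,\varepsilon\}$.

Let $\mathbf A_t=n^{-1}\mathbf I+\sum_{s\le t}x_sx_s^T$ and $\lambda_t=x_t^T\mathbf A_t^{-1}x_t$. By (B2),

$$\Delta^2\le\lambda_t\|b_t^*-b_{t-1}^*\|_{\mathbf A_t}^2\le\lambda_t(2/n+2\Delta/a),$$

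so $\Delta\le1/n+4\lambda_t/a$. The quantity $\log(a/\max\{a-\Delta,\varepsilon\})$ is non-positive if $a\le\varepsilon$. Otherwise it is at most $\Delta/\varepsilon\le1/(n\varepsilon)+4\lambda_t/\varepsilon^2$. By (B3) and (F3),

$$R_n\le2\gamma n+p/\gamma+4p^3\gamma^{-2}\log(1+n^2).$$

Substituting the value of $\gamma$ completes the proof. □

### Lower bounds

We now work in the market of Appendix 1. At a time $t$ when the opening is complete, let $f_1,\dots,f_t$ be the forms listed so far. For $y\in[0,\infty)^d$, define

$$F(y)=\sum_{s\le t}\log f_s(y)-\sum_gN_gM_g,\qquad G=\max F-F.$$

Under the substitution $y_j=\theta_j/N_g$ for $j\in g$, we have $f_s(y)=x_s^T\theta$. If $\theta$ is distributed as in (F5), then $y$ has density proportional to $e^{-\eta G}$. By (F1) and Markov's inequality,

$$\mathrm P\{G(y)\le4d\}\ge1/2\qquad(\eta\ge1/2). \tag{B5}$$

Every leader is supported on the $d$ stocks in use. By homogeneity, $\theta=tb_t^*$ gives $G(y)=0$.

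**Lemma B.4** *If $G(y)\le4d$, then every group has mass in $[1/4,4]$.*

*Proof* If $M_g<1/4$, multiplying the variables of $g$ by 4 increases $F$ by at least $N_g(\log4-3/4)$. If $M_g>4$, halving them increases $F$ by at least $2N_g-(N_g+c_g)\log2$. Both amounts exceed $N_g/2\ge4d$. □

Fix a time just before a test form. At each level $k\ge1$ there is a current block, with a current index $i_k$ in Step 2. Write $y_{k,1},\dots,y_{k,D}$ for the variables of its pool.

We first bound the gates on old forms. Let $0\le k<L$, and consider the $k$-block that lies $U\ge1$ places before the current one. The gates of levels above $k$ are common to all its forms. Denote their sum by $A_{k,U}$. Then

$$y_{h,i_h}\ge1/8\ \text{ for all }h\quad\Longrightarrow\quad A_{k,U}\ge\Gamma_kU^\alpha/16. \tag{B6}$$

Indeed, let $h>k$ be the lowest level at which the two blocks lie in the same $h$-block. The earlier one belongs to an index $i<i_h$, and $U\le2(i_h-i)D^{h-1-k}$. Its level-$h$ gate is at least $\Gamma_{h-1}(i_h-i)^\alpha/8$, which gives (B6).

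The next lemma shows that the investor is steered as intended.

**Lemma B.5** *Just before a test form, $G(y)\le4d$ implies*

$$\sum_{k=1}^L\Gamma_{k-1}\sum_{j=1}^D|j-i_k|\,y_{k,j}\le\frac18 .$$

*Proof* Obtain $\bar y$ from $y$ by moving the whole mass of each current pool to its current index. The masses are unchanged and lie in $[1/4,4]$. At $\bar y$, every form is positive, all current gates vanish, and (B6) applies. Below, forms are evaluated at $\bar y$, and $C$ does not depend on $m$, $D$ or $L$.

For a form in a $k$-block, let $f_s^k$ be its value without the gates of levels above $k$. Over any complete $k$-block,

$$\sum_sf_s^k\le C\Gamma_kn_k,\qquad\max_sf_s^k\le CD\Gamma_k. \tag{B7}$$

For the first bound, Step 3 shows that the variables of level $h$ contribute at most $8D^{k-h}n_h\Gamma_h\le8\cdot7^{h-k}n_k\Gamma_k$. The same estimate holds for the pairs, with $h=0$. For the second bound, $f_s^k\le40D\Gamma_k+4\sum_{h\le k}\Gamma_h$.

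Fix $k\ge1$ and an index $j\ne i=i_k$. Let $v=|j-i|$, and let $M$ be the mass of the current level-$k$ pool. Consider the derivative of $F$ at $\bar y$ in the direction that moves mass from $i$ to $j$ in this pool. It equals

$$\sum_s\frac{z_{s,j}-z_{s,i}}{f_s}, \tag{B8}$$

where $z_{s,j}$ is the coefficient of $y_{k,j}$ in $f_s$. The opening contributes nothing. The other forms involving this pool fall into four classes.

(i) *Steps 1 and 2(a) of the current block.* If $j>i$, each index $i'\in(i,j]$ contributes $-mn_{k-1}/(2M)$. If $j<i$, each $i'\in(j,i]$ contributes $mn_{k-1}/M-3mn_{k-1}/(2M)$. Other indices contribute zero. The total is at most $-mn_{k-1}v/8$.

(ii) *Steps 2(b) and 2(c) of the current block with index $i'<i$.* Put $u=i-i'$, $u'=|j-i'|$ and $r=(\max\{u',1\}/u)^\alpha$. Since $|u'^\alpha-u^\alpha|\le v$, a form of Step 2(b) contributes

$$\frac{\Gamma_{k-1}(u'^\alpha-u^\alpha)}{\Gamma_{k-1}u^\alpha M+f_s^{k-1}}\le\frac{r-1}M+\frac{v\,f_s^{k-1}}{\Gamma_{k-1}u^{2\alpha}M^2}.$$

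A form of Step 2(c) contributes $(1/r-1)/M$. By (B7), the total for this class is at most

$$Cn_{k-1}\sum_{i'<i}\big(r+1/r-2+vu^{-2\alpha}\big).$$

If $u\ge2v$, then $r+1/r-2\le2v^2/u^2$. If $u<2v$, then $u'<3v$ and

$$r+1/r\le(3v)^\alpha\big(u^{-\alpha}+\max\{u',1\}^{-\alpha}\big).$$

Each value of $u'$ occurs at most twice. Since $1/2<\alpha<1$, the total is at most $Cn_{k-1}v$.

(iii) *The current $(k-1)$-block.* Let $\sigma_h=\Gamma_hn_h^{-1}\sum1/f_s$, summed over the forms listed so far in the current $h$-block. Then $\sigma_0\le4$. Separating the forms outside Step 2(b), the completed sub-blocks and the current sub-block gives

$$\sigma_h\le4+\frac{D^\alpha n_{h-1}}{n_h}\Big(4\sum_{u=1}^{D-1}u^{-\alpha}+\sigma_{h-1}\Big)\le C+\frac{\sigma_{h-1}}7 .$$

Thus $\sigma_h\le C$ for all $h$. This class contributes $v^\alpha n_{k-1}\sigma_{k-1}\le Cn_{k-1}v$.

(iv) *Earlier $k$-blocks using the same pool.* Such a block lies $U$ places back, where $U$ is a positive multiple of $mD^2$. Its forms have values $A_{k,U}+f_s^k$, and Step 3 gives $\sum_s(z_{s,j}-z_{s,i})=0$ over the block. By (B6) and (B7), it contributes at most

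$$A_{k,U}^{-2}\sum_s(z_{s,j}+z_{s,i})f_s^k\le CmD^2n_{k-1}U^{-2\alpha}.$$

The sum over $U$ is at most $C(mD^2)^{1-2\alpha}n_{k-1}\le Cn_{k-1}$.

For $m$ large, (B8) is therefore at most $-mn_{k-1}v/16$. By concavity of $F$,

$$\frac m{16}\sum_kn_{k-1}\sum_j|j-i_k|\,y_{k,j}\le F(\bar y)-F(y)\le4d=6n_0 .$$

The lemma follows from $n_{k-1}\ge n_0\Gamma_{k-1}$ and $m\ge768$. □

Define $v_t^{(\infty)}=\log(\hat W_t/\hat W_{t-1})-\log x_t^Tb_{t-1}^*$. This is non-negative because $\hat W_t\ge W_t(b_{t-1}^*)$.

**Lemma B.6** *There is $c>0$, depending only on $\alpha$, with the following property. If period $t$ is a test form outside the first 0-block, then $v_t^{(\eta)}\ge c$ for all $\eta\in[1/2,\infty]\setminus\{1\}$.*

*Proof* Use $F$ and $G$ at time $t-1$. Write the tested pair as $y_\pm=M(1\pm Z)/2$, and let $y^\circ$ be $y$ with $Z$ replaced by 0. Let $A_{0,0}$ be the sum of the current gates, and put $\epsilon_U=M/(3M+2A_{0,U})$ for $U\ge0$.

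The only past forms that depend on $Z$ are $A_{0,U}+3M/2\pm MZ/2$, one of each sign for every earlier 0-block. Hence

$$F(y)=F(y^\circ)-\varphi(Z),\qquad\varphi(z)=-\sum_{U\ge1}\log(1-\epsilon_U^2z^2)\ge0.$$

Suppose that $G(y^\circ)\le4d$. By lemmas B.4 and B.5, $A_{0,0}\le1/8$ and $y_{k,i_k}\ge1/8$ for all $k$. Thus $\epsilon_0\in[1/4,1/3]$, and (B6) gives $\epsilon_U\le\min\{1/3,32U^{-\alpha}\}$ for $U\ge1$. Since $2\alpha>1$, we have $\varphi(z)\le C_0z^2$ on $[-1,1]$. Choose a constant $z_0\in(0,1]$ such that

$$\log(1+z/4)-C_0z^2\ge z/8\qquad(0\le z\le z_0). \tag{B9}$$

First let $\eta=\infty$. The leader has $G=0$. It also has $Z=0$, because an earlier 0-block exists. Changing $Z$ to $z_0$ gives another portfolio, and (B9) shows that $v_t^{(\infty)}\ge z_0/8$.

Now let $\eta<\infty$, and draw $\theta$ as in (F5). Let $\mathcal H$ be the $\sigma$-field generated by $y^\circ$ and the coordinates of the unused stocks. Then $X_t=Y\xi$, where $\xi=1+\epsilon_0Z$ and $Y>0$ is $\mathcal H$-measurable. Given $\mathcal H$, the variable $Z$ has the symmetric density proportional to $e^{-\eta\varphi}$ on $[-1,1]$. So $\mathrm E[\xi\mid\mathcal H]=1$, and

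$$\rho=(\eta-1)^{-1}\log\mathrm E[\xi^\eta\mid\mathcal H]\ge0.$$

The event $\{G(y^\circ)\le4d\}$ belongs to $\mathcal H$. Since $G(y^\circ)\le G(y)$, it has probability at least $1/2$ by (B5). On this event, the conditional density of $Z$ is at least $\frac12e^{-\eta C_0z^2}$. By (B9),

$$\mathrm E[\xi^\eta\mid\mathcal H]\ge(z_0/4)e^{\eta z_0/16}.$$

Hence $\rho\ge z_0/32$ once $\eta$ exceeds a constant $\eta_1\ge2$. For $1/2\le\eta\le\eta_1$, convexity of $\lambda\mapsto\log\mathrm E[\xi^\lambda\mid\mathcal H]$ gives

$$\rho\ge-2\log\mathrm E[\sqrt\xi\mid\mathcal H]\ge\mathrm E[(\sqrt\xi-1)^2\mid\mathcal H]\ge c\,e^{-\eta_1C_0}.$$

Thus $\rho\ge c_0$ on this event, with $c_0>0$ independent of $\eta$.

Finally, rescale so that $\mathrm EY=1$. Then $\exp v_t^{(\eta)}$ is the power mean of order $\eta-1>-1$ of $Ye^\rho$ under the probability measure $Y\,\mathrm{dP}$. It is at least the harmonic mean, which equals $1/\mathrm Ee^{-\rho}\ge2/(1+e^{-c_0})>1$. □

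There are $q(D^L-1)$ periods of this kind. Therefore, for all $\eta\in[1/2,\infty]\setminus\{1\}$,

$$\sum_{t\le T}v_t^{(\eta)}\ge c\,qD^L. \tag{B10}$$

*Proof of Theorem 2.4(b)* Take $\alpha=3/4$, which fixes $m$. Put $p'=p/\log n$ and $L=\lceil6\log n/\log p'\rceil+3$. By (A1) and $L\ge3$, we have $T\le C_1^LD^{L+3}$ for an absolute constant $C_1\ge1$. Choose

$$D=\big\lfloor(n/C_1^L)^{1/(L+3)}\big\rfloor .$$

If $n$ and $p'$ exceed a large constant, then $L\le\log n$ and $8(2C_1)^L\le n$. Hence $D\ge2$ and $T\le n$. Also $D\le n^{1/L}\le p'^{1/6}$, so $d\le3m\sqrt{p'}\log n\le p$.

Fill the remaining $n-T$ periods arbitrarily. By (B10),

$$V_n^{(\eta)}\ge cD^{L+3}\ge\tfrac c8\,n(2C_1)^{-L}\ge c'\,n^{1-C/\log p'}. \qquad\square$$

*Proof of Corollary 2.5* If $p\le\sqrt n$, then $\Lambda_n^{(\eta)}\le C_\eta n^{7/8}$. The upper bound in (a) thus follows from (1) and theorem 2.4(a), under this condition on $p$ alone. If $p\ge(\log n)^2$, then $\log(p/\log n)\ge\frac12\log p$, and theorem 2.4(b) gives the lower bound.

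For (b), let $n\ge p^{C'\log(1/\varepsilon)}$ with $C'$ a large absolute constant. The upper bound gives $R_n^{(\eta)}\le C_\eta\varepsilon^2n\le\varepsilon n$.

Next let $n=\lceil p^{c'\log(1/\varepsilon)}\rceil$ with $c'$ a small absolute constant. For small $\varepsilon$, we have $n\ge\max\{C,p^2\}$ and $\log n\le2c'p^{1/4}\log p\le\sqrt p$. Part (a) gives a market with $R_n^{(\eta)}\ge c_\eta\sqrt\varepsilon\,n>\varepsilon n$. □

*Proof of Theorem 3.2(b)* Fix a small $\delta>0$, and let constants depend on $\delta$. Take $\alpha=1/2+\delta$ and $D=\lceil(5m+2)^{1/\delta}\rceil$. Let $L$ be the largest integer for which $H=D^L$ satisfies $H^{3/2+4\delta}\le n$. Then $d=O(\log n)$, and $T=O(LH^{1+\delta})$ by (A1). Under the hypotheses, we may assume $d\le p/2$ and $T\le n/2$.

An *idle* period has return 1 on the $d$ stocks in use and 0 on the others. After the first period, it changes neither $\hat W$ nor the set of leaders. Lemmas B.4 and B.6 hold for every choice of leader, so their conclusions about leaders survive the insertion of idle periods.

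Put $\bar\gamma=H^{-1/2-4\delta}$. Start the market of Appendix 1 with its first copy of each $M_g$. From then on, make period $t$ idle if $\mathrm E\gamma_t>\bar\gamma$ or if the list of forms is exhausted. Otherwise use the next form. Since $\mathrm E\gamma_t$ is determined by the past returns, this defines a non-random market.

Write $R_n=\sum_tg_t$, where $g_t=\log(\hat W_t/\hat W_{t-1})-\log x_t^Tb_t$. Rescaling the initial return vectors to indicators of groups shows that they contribute at least $-d\log d$ in total. An idle period contributes at least $\gamma_t/2$. Every other period satisfies

$$g_t\ge v_t^{(\infty)}-\gamma_t\zeta_t,\qquad\zeta_t=\frac{\max_jx_{t,j}}{x_t^Tb_{t-1}^*}.$$

In the opening, after $i$ copies of $M_g$, the leader gives group $g$ a weight of at least $i/T$. The $\zeta_t$ there sum to at most $dT(1+\log T)$.

In the $L$-block, lemma B.4 gives $x_t^Tb_{t-1}^*\ge1/(4T)$. Also $\max_jx_{t,j}\le10DH^{\alpha-1}$, because $N_g\ge H$. Summing over the non-idle periods after the initial ones,

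$$\sum_t\zeta_t\,\mathrm E\gamma_t\le\bar\gamma\big(dT(1+\log T)+40DT^2H^{\alpha-1}\big)=O(L^2H^{1-\delta})=o(H).$$

If the list is exhausted within $n$ periods, the $v_t^{(\infty)}$ of the test forms sum to at least $cH$ by lemma B.6. If it is not, at least $n/2$ idle periods have $\mathrm E\gamma_t>\bar\gamma$, and they contribute at least $n\bar\gamma/4\ge H/4$ in expectation. In either case, for large $n$,

$$\mathrm ER_n\ge c'H\ge c'D^{-1}n^{1/(3/2+4\delta)}.$$

Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. □
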